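# The Wolfe line search with reversed parameters: level sets of convex objectives and sharp existence thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wolfe conditions are normally used with the decrease parameter $\rho$ below the curvature parameter $\sigma$. The HTTWYL conjugate gradient method of Zhang and Yang is analyzed in this order, but its experiments are reported with $\rho=0.1$ and $\sigma=0.01$. We ask which functions still have a Wolfe step along every descent direction when $0<\sigma<\rho<1$. For convex $C^1$ functions of at least two variables with bounded level sets, the answer is geometric. A convex body is a nonminimal level set of such a function, for some $\sigma<\rho$, if and only if its Hilbert metric is Gromov hyperbolic. At $\rho=(1+\sigma)/2$, the objective must be a function of a positive definite quadratic, and for larger $\rho$ there is none. We also find the exact ranges of condition number and polynomial degree that guarantee a step. For $(\rho,\sigma)=(0.1,0.01)$, the limits are condition number 100, degree four for polynomials bounded below, and degree six for convex ones. An explicit image restoration problem has no first step.

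**Keywords:** Wolfe line search; conjugate gradient; Hilbert geometry; affine normal flow; image restoration

**Mathematics Subject Classification:** 90C30, 65K05, 52A20, 53A15

## 1. Introduction

Throughout, $f:\mathbb R^n\to\mathbb R$ is a $C^1$ function that is bounded below, and $g=\nabla f$. A line search method for

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

moves from $x$ to $x+\alpha d$, where $g(x)^Td<0$. The number $\alpha>0$ is a *Wolfe step* [1] if

$$f(x+\alpha d)-f(x)\le\rho\alpha\, g(x)^Td, \tag{1.2}$$

$$g(x+\alpha d)^Td\ge\sigma\, g(x)^Td. \tag{1.3}$$

Such a step always exists when $0<\rho<\sigma<1$ [2, Lemma 3.1].

In 2024, Zhang and Yang [3] introduced the hybrid conjugate gradient method HTTWYL. Its first direction is $-g$, and all later ones are descent directions. The algorithm is stated for $\rho<\sigma$, yet all three sets of experiments list

$$\rho=0.1,\qquad\sigma=0.01, \tag{1.4}$$

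and 99 of the 100 test problems are solved. Whether or not (1.4) is a misprint, the convergence proof in [3] uses only $\rho>0$ and $\sigma<1$. What is at stake is therefore the existence of the steps.

From now on, let $0<\sigma<\rho<1$. We call $f$ **admissible** for $(\rho,\sigma)$ if a Wolfe step exists for all $x,d$ with $g(x)^Td<0$. Our question is which functions are admissible.

In 1994, Moré and Thuente [4] observed that acceptable steps need not exist in the reversed order, and this is now a textbook exercise [2]. It is also elementary that a positive definite quadratic is admissible exactly when $\rho\le(1+\sigma)/2$. Recent work on arbitrary Wolfe constants, such as [5], keeps the usual order. We know of no earlier description of admissible functions beyond these facts.

Our tools come from other areas. In 2003, Benoist [6] characterized the convex domains whose Hilbert metric is Gromov hyperbolic. Forzani and Maldonado [7] related approximate symmetry of Bregman distances to doubling properties. In 2017, Bauschke et al. [8] used the corresponding symmetry coefficient in optimization, and Nilsson and Giselsson [9] later studied it for powers of norms. Chen [10] and Ivaki [11] classified the closed convex ancient solutions of the planar affine normal flow. In 2026, Niu et al. [12] studied affine normals as search directions, which is a different use of affine geometry from ours.

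Our contributions are the following. In the first two, $n\ge2$ and $f$ is convex with bounded level sets.

- The convex bodies that occur as nonminimal level sets of admissible functions, for some $\sigma<\rho$, are exactly those with Gromov hyperbolic Hilbert metric. For a fixed pair, we give a sharp bound on their asymmetry. No function is admissible when $\rho>(1+\sigma)/2$.

- If $f$ is admissible for a single pair with $\rho=(1+\sigma)/2$, its level sets are concentric homothetic ellipsoids. No smoothness beyond $C^1$ is assumed.

- For every pair $\sigma<\rho$, we find the exact thresholds for admissibility of all strongly convex functions of a given condition number, and of all polynomials, or all convex polynomials, of a given degree that are bounded below.

Section 2 proves the geometric results, and Section 3 derives the thresholds. Section 4 treats the two applications in [3]. Section 5 concludes.

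## 2. Admissible functions and their level sets

Put

$$\lambda=\frac{\rho-\sigma}{1-\rho},\qquad \vartheta=\frac{\rho-\sigma}{1-\sigma}=\frac{\lambda}{1+\lambda},\qquad D_f(x,z)=f(x)-f(z)-g(z)^T(x-z).$$

Thus $\lambda=1$ exactly when $\rho=(1+\sigma)/2$.

**Remark 2.1.** If $g^Td<0$, then $H=I-gg^T/\|g\|^2-dd^T/(g^Td)$ is positive definite and $d=-Hg$. So every descent direction becomes the steepest descent direction after a linear change of variables. Hence $f$ is admissible if and only if the first HTTWYL step exists from every nonstationary point, in every linear coordinate system. In that case all later steps exist too.

We begin with a test on a single ray.

**Lemma 2.1.** Let $\varphi(\alpha)=f(x+\alpha d)$ with $\varphi'(0)<0$. Let $\alpha_*$ be the least positive solution of $\varphi'(\alpha)=\sigma\varphi'(0)$, and set

$$z=x+\alpha_*d,\qquad q(t)=\frac{\varphi'(t\alpha_*)/\varphi'(0)-\sigma}{1-\sigma}.$$

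Then $q(0)=1$, $q(1)=0$, $q>0$ on $[0,1)$, and

$$\alpha_*\text{ is a Wolfe step}\iff\int_0^1q\ge\vartheta\iff D_f(x,z)\ge\lambda D_f(z,x). \tag{2.1}$$

If $f$ is convex, a Wolfe step exists only if $\alpha_*$ is one, and none exists if some $\alpha>0$ violates both (1.2) and (1.3).

*Proof.* The number $\alpha_*$ exists because $f$ is bounded below. Let $J=\int_0^1q$ and $M=\alpha_*|\varphi'(0)|$. Then

$$f(x)-f(z)=M\big(\sigma+(1-\sigma)J\big),\quad D_f(x,z)=M(1-\sigma)J,\quad D_f(z,x)=M(1-\sigma)(1-J),$$

which gives (2.1). For convex $f$, the steps satisfying (1.3) form $[\alpha_*,\infty)$, and those satisfying (1.2) form an interval with left endpoint $0$. ■

The geometric results use the following assumption.

**Assumption 1.** We have $n\ge2$, the $C^1$ function $f$ is convex, and its level sets $K_c=\{x:f(x)\le c\}$ are bounded.

Write $f_*=\min f$. For $c>f_*$, the set $K_c$ is a convex body with $C^1$ boundary. For any such body $K$, with outer unit normal $\nu$, let

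$$\delta(x,z)=\nu(z)^T(z-x),\qquad x,z\in\partial K,$$

be the distance from $x$ to the tangent hyperplane at $z$. Define

$$\operatorname{sym}(K)=\sup\{s\ge0:\ \delta(x,z)\ge s\,\delta(z,x)\text{ for all sufficiently close }x,z\in\partial K\}.$$

If $\delta(x,z)=0$, then $\nu(x)=\nu(z)$. Since $\nu$ is not locally constant when $n\ge2$, there are arbitrarily close pairs with $\delta>0$. Exchanging $x$ and $z$ shows that $\operatorname{sym}(K)\le1$.

Call a convex body *hyperbolic* if the Hilbert metric of its interior is Gromov hyperbolic. We use this notion only through Benoist's theorem [6]: a convex body is hyperbolic if and only if its boundary is locally the graph of a convex $C^1$ function $F$ that satisfies, for some constant $C$,

$$D_F(u+v,u)\le C\,D_F(u-v,u)\quad\text{whenever }u\pm v\text{ lie in the domain of }F. \tag{2.2}$$

The next lemma restates this criterion by a standard doubling argument (compare [6, 7]).

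**Lemma 2.2.** A convex body $K$ with $C^1$ boundary is hyperbolic if and only if $\operatorname{sym}(K)>0$. In that case it is strictly convex.

*Proof.* In a local graph representation, $\delta$ equals $D_F$ up to a factor bounded above and below by positive constants. Restrict $F$ to a line, and let $\mu$ be its second derivative, a nonnegative measure without atoms. For $I=[a,b]$,

$$D_F(a,b)=\int_I(t-a)\,d\mu,\qquad D_F(b,a)=\int_I(b-t)\,d\mu. \tag{2.3}$$

Consider the following condition, with a locally uniform constant:

(D) Each half of every interval $I$ carries at least a fixed fraction of $\mu(I)$.

Under (D), both integrals in (2.3) are comparable to $|I|\mu(I)$, and adjacent intervals of equal length have comparable masses. This gives (2.2) and, by compactness of $\partial K$, also $\operatorname{sym}(K)>0$.

Suppose that $\operatorname{sym}(K)>0$. On short intervals, both integrals in (2.3) are at least $2\varepsilon|I|\mu(I)$ for a fixed $\varepsilon>0$. Removing a piece of length $\varepsilon|I|$ from either end of $I$ therefore leaves mass at least $\varepsilon\mu(I)$. Repeating this $j$ times, where $(1-\varepsilon)^j\le1/2$, gives (D).

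Suppose that (2.2) holds. Then $\mu([u-v/2,u])\le2C\mu([u,u+v])$. Apply this with $v=|I|/2$, first at the midpoint $u=m$ of $I$ and then at $u=m-v/2$. We get $\mu(I)\le(1+2C)^2\mu([m,b])$. The other half is treated in the same way, so (D) holds on a smaller chart.

Finally, (D) applied around an endpoint of a maximal segment in $\partial K$ would extend that segment. Hence $\partial K$ contains no segment. ■

**Theorem 2.1.** Let $n\ge2$.

(a) If $f$ satisfies Assumption 1 and is admissible, then $\operatorname{sym}(K_c)\ge\lambda$ for all $c>f_*$. In particular, $\rho\le(1+\sigma)/2$.

(b) A convex body equals $K_c$, with $c>f_*$, for a function that satisfies Assumption 1 and is admissible for some $\sigma<\rho$, if and only if it is hyperbolic.

(c) For every pair with $\sigma<\rho\le(1+\sigma)/2$, some function attains $\operatorname{sym}(K_c)=\lambda$ in (a).

*Proof.* (a) On $\partial K_c$ we have $D_f(x,z)=\|g(z)\|\delta(x,z)$, and $\|g\|$ is continuous and positive. Suppose that $\operatorname{sym}(K_c)<\lambda$. Then there are $\lambda'\in(0,\lambda)$ and a sequence of pairs $x,z\in\partial K_c$ with $\|x-z\|\to0$ and

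$$D_f(x,z)<\lambda'b,\qquad b:=D_f(z,x).$$

Here $b>0$ and $b\to0$. Since $(\lambda+\sigma)/(1-\sigma)=\rho/(1-\rho)$, we can fix $m$, and then $t\in(0,1)$ close to $1$, such that

$$\frac{\lambda'+\sigma}{1-\sigma}<m<\frac{\rho}{1-\rho},\qquad \lambda'(1-t)+mt<\rho(1+m)t.$$

Tilt the chord from $x$ to $z$ inward by taking

$$d=z-x-mb\,\frac{g(x)}{\|g(x)\|^2}.$$

Put $\varphi(\alpha)=f(x+\alpha d)-c$ and $\varphi_0(\alpha)=f(x+\alpha(z-x))-c$. Then $\varphi'(0)=-(1+m)b$. Uniform continuity of $g$ near $K_c$ gives

$$\varphi(\alpha)=\varphi_0(\alpha)-mb\alpha+o(b),\qquad0\le\alpha\le1.$$

Also $\varphi_0(1)=0$ and $\varphi_0'(1)=D_f(x,z)$, so convexity gives $\varphi_0(t)\ge-\lambda'b(1-t)$. Far enough along the sequence,

$$\varphi(t)\ge-b\big(\lambda'(1-t)+mt\big)+o(b)>\rho t\varphi'(0),$$

$$\varphi'(t)\le\frac{\varphi(1)-\varphi(t)}{1-t}\le(\lambda'-m)b+o(b)<\sigma\varphi'(0).$$

Thus $t$ violates both conditions, which contradicts admissibility by Lemma 2.1. Since $\operatorname{sym}(K_c)\le1$, we also obtain $\lambda\le1$.

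(b) Necessity follows from (a) and Lemma 2.2. Conversely, let $K$ be hyperbolic, with $0$ in its interior. Its boundary is $C^1$ and strictly convex, so $\delta$ is continuous and positive off the diagonal. By Lemma 2.2 and compactness, $\delta(x,z)$ and $\delta(z,x)$ are comparable for all pairs.

Let $N$ be the gauge of $K$. Then $f=N^2$ satisfies Assumption 1, and $K_1=K$. For nonzero $x,z$, write $\hat x=x/N(x)$ and $\hat z=z/N(z)$. Euler's identity gives

$$D_f(x,z)=\big(N(x)-N(z)\big)^2+2N(x)N(z)\,\|\nabla N(\hat z)\|\,\delta(\hat x,\hat z).$$

Hence $D_f(x,z)\ge\lambda_0D_f(z,x)$ for all $x,z$ and some $\lambda_0>0$. By (2.1), $f$ is admissible whenever $\lambda\le\lambda_0$.

(c) Let $Q(u)=u^2/2$ for $u\ge0$ and $Q(u)=u^2/(2\lambda^2)$ for $u<0$. The function $f(x)=Q(x_1)+\frac12\sum_{i\ge2}x_i^2$ is admissible by Theorem 3.1(a) below, whose proof does not use the present theorem.

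Take $x,z\in\partial K_c$ in the $(x_1,x_2)$-plane, near $(0,\sqrt{2c})$, with first coordinates $-\lambda t$ and $t$. Their second coordinates differ by $O(t^2)$. The measure $Q''$ on $[-\lambda t,t]$ has barycenter $0$, so (2.3) gives $D_f(x,z)/D_f(z,x)\to\lambda$ as $t\downarrow0$. ■

We turn to the critical case $\rho=(1+\sigma)/2$. For a smooth planar function, admissibility suggests that third derivatives along tangents to the level curves should vanish. This says that curvature times $\|g\|^3$ is constant on each level curve, an identity familiar from outer billiards [13]. To reach it for a $C^1$ function, we will replace third derivatives by an area argument. Two lemmas prepare for this.

**Lemma 2.3.** Let $\ell>0$, $\beta=\ell\coth\ell$, and

$$\mathcal LZ(s)=Z'(s)+Z'(s-2)-\beta\big(Z(s)-Z(s-2)\big).$$

Then $\mathcal L$ has a fundamental solution $Y$ that vanishes for $s<0$ and satisfies $0\le Y(s)\le Ce^{\ell s}$.

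*Proof.* Note that $\beta>1$. Consider the operator $-v''$ on $[0,1]$ with $v(0)=0$ and $v'(1)=\beta v(1)$. Its eigenvalues are $-\ell^2$ and $\omega_k^2$ for $k\ge1$, where $\omega_k\cot\omega_k=\beta$ and $\omega_k\in(k\pi,k\pi+\pi/2)$. The normalized eigenfunctions satisfy $v_k(1)^2=2\omega_k^2/(\omega_k^2+\beta^2-\beta)$ for $k\ge1$. For $\zeta>\ell$, Mercer's expansion of the Green function at $(1,1)$ reads

$$\frac{\tanh\zeta}{\zeta-\beta\tanh\zeta}=\frac{v_0(1)^2}{\zeta^2-\ell^2}+\sum_{k\ge1}\frac{v_k(1)^2}{\zeta^2+\omega_k^2}.$$

Multiply by $\beta$, add $1$, and divide by $\zeta$. This shows that $1/(\zeta-\beta\tanh\zeta)$ is the Laplace transform of

$$U(s)=1+r_0(\cosh\ell s-1)+\sum_{k\ge1}r_k(1-\cos\omega_ks),\qquad s\ge0, \tag{2.4}$$

where $r_0>0$ and $r_k=2\beta/(\omega_k^2+\beta^2-\beta)$. Since $\omega_k>k\pi$, comparison with $\sum k^{-2}$ and with an integral gives

$$\sum_{k\ge1}r_k\le\min\Big\{\frac\beta3,\sqrt{\frac{\beta}{\beta-1}}\Big\}\le\frac54.$$

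So the series in (2.4) is continuous, with values in $[0,5/2]$.

Set $U=0$ for $s<0$, and $Y(s)=\sum_{j\ge0}(-1)^jU(s-2j)$. The Laplace transform of $Y$ is the reciprocal of $\zeta(1+e^{-2\zeta})-\beta(1-e^{-2\zeta})$, so $Y$ is a fundamental solution. In particular, $U=Y=e^{\beta s}$ on $[0,2)$. Hence $U(2)=e^{2\beta}>7$, and (2.4) gives $r_0(\cosh2\ell-1)>7/2$.

For $s\ge2$, convexity of $\cosh$ now yields

$$Y(s)-Y(s-4)=U(s)-U(s-2)\ge r_0(\cosh2\ell-1)-\tfrac52>0.$$

Thus $Y\ge0$ by induction. Then $Y(s)\le Y(s)+Y(s-2)=U(s)\le Ce^{\ell s}$. ■

**Lemma 2.4.** Let $f$ be convex and admissible with $\rho=(1+\sigma)/2$. Suppose that $\varphi(t)=f(z+te)-f(z)$ satisfies $\varphi'(0)=0$ and $\varphi(t)>0$ for $t>0$. Put $W(t)=t^2/(2\varphi(t))$.

(a) If $0<t\le t_1$, then $W(t)\le(2/\sigma)W(t_1)$.

(b) If $W(t)\to w$ as $t\downarrow0$, then $W(t)\ge w$ for all $t>0$.

*Proof.* For $0<p<\bar p:=\sup\varphi'$, let $T(p)=\max\{t:\varphi'(t)\le p\}$. This function is increasing, and $T(0+)=0$. The Legendre transform of $\varphi$ is

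$$\Phi(p)=pT(p)-\varphi(T(p))=\int_0^pT.$$

Start at $T(p)$ and move toward $0$. The step $\alpha_*$ of Lemma 2.1 ends at $T(\sigma p)$. It satisfies (1.2), which rearranges to

$$E(p):=\frac{(1-\sigma)p}{2}\big(T(p)+T(\sigma p)\big)-\int_{\sigma p}^pT\ \ge0. \tag{2.5}$$

(a) Let $\bar T(p)=\int_\sigma^1(1-u)(u-\sigma)u^{-2}\,T(up)\,du$. Substituting $r=up$ and differentiating gives

$$\bar T'(p)=\int_{\sigma p}^p\Big(\frac1{p^2}-\frac{\sigma}{r^2}\Big)T(r)\,dr,\qquad \bar T''(p)=\frac{2E(p)}{p^3}\quad\text{a.e.}$$

The function $\bar T'$ is locally Lipschitz, so $\bar T$ is convex. As $\bar T(0+)=0$, the ratio $\bar T(p)/p$ is nondecreasing. Up to a constant factor, $\bar T(p)$ is an average of $T$ over $[\sigma p,p]$. Therefore

$$T(\sigma p)/p\le T(p_1)/p_1,\qquad 0<p\le p_1<\bar p.$$

It follows that $\varphi'(t)/t\ge\sigma\varphi'(t_1)/t_1$ for $0<t\le t_1$. Indeed, this is immediate if $\varphi'(t)\ge\sigma\varphi'(t_1)$. Otherwise, take $p=\varphi'(t)/\sigma$ and let $p_1\uparrow\varphi'(t_1)$, using $t\le T(\sigma p)$ and $T(p_1)\le t_1$. Integrating in $t$ and using $t_1\varphi'(t_1)\ge\varphi(t_1)$ proves (a).

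(b) By (a), $w$ is finite, and we may assume $w>0$. By convexity, $\varphi(t)\sim t^2/(2w)$ implies $\varphi'(t)\sim t/w$. So $T(p)\sim wp$ as $p\downarrow0$.

Write $\sigma=e^{-2\ell}$ and $p=e^{\ell s}$, and define, for $p<\bar p$,

$$Z(s)=\frac{\Phi(p)-wp^2/2}{p}.$$

This function is locally Lipschitz. Both $Z$ and $Z'=\ell\,(T(p)-wp-Z)$ are $o(e^{\ell s})$ as $s\to-\infty$. Since $\coth\ell=(1+\sigma)/(1-\sigma)$, substitution gives

$$\mathcal LZ(s)=\frac{2\ell E(p)}{(1-\sigma)p}\ge0.$$

Let $Z_j(s)=\xi(s+j)Z(s)$, where $\xi$ is smooth, vanishes on $(-\infty,-1]$, and equals $1$ on $[0,\infty)$. Then $\mathcal LZ_j\ge0$ outside $[-j-1,-j+2]$. On that interval, $|\mathcal LZ_j|=o(e^{-\ell j})$ uniformly. The support of $Z_j$ is bounded on the left, so $Z_j=Y*\mathcal LZ_j$. For fixed $s$ and $j\to\infty$, Lemma 2.3 gives

$$Z(s)=Z_j(s)\ge-Ce^{\ell(s+j+1)}\,o(e^{-\ell j})\to0.$$

Hence $\Phi(p)\ge wp^2/2$, and $\varphi(t)=\sup_{0<p<\bar p}\big(pt-\Phi(p)\big)\le t^2/(2w)$. ■

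The planar affine normal flow moves a convex curve inward with speed equal to the cube root of its curvature. In terms of the support function $h(\theta,\tau)$, it is

$$h_\tau=-(h_{\theta\theta}+h)^{-1/3}. \tag{2.6}$$

We use the theorem of Chen [10] and Ivaki [11]: a solution that consists of smooth closed curves of positive curvature, and exists for all sufficiently negative $\tau$, is a family of ellipses shrinking homothetically about their common center.

**Theorem 2.2.** Let $f$ satisfy Assumption 1 and be admissible for one pair with $\rho=(1+\sigma)/2$. Then there are a point $x_*$, a positive definite matrix $H$, and a strictly increasing function $\psi$ such that

$$f(x)=\psi(\|x-x_*\|_H),\qquad\|v\|_H=(v^THv)^{1/2}. \tag{2.7}$$

*Proof.* In Steps 1–4, let $n=2$. Fix $c>f_*$. By Theorem 2.1 and Lemma 2.2, $K_c$ is strictly convex.

Let $\nu=(\cos\theta,\sin\theta)$ and $e=d\nu/d\theta$. Let $z(\theta)\in\partial K_c$ be the point with normal $\nu$, and put $G(\theta)=\|g(z(\theta))\|$. The support function $h=z^T\nu$ is $C^1$, with $h'=z^Te$. The measure $S=h''+h$ is arc length expressed in the variable $\theta$. Denote the density of its absolutely continuous part by $R$.

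For $\eta>0$, define $t_\pm(\theta,\eta)>0$ and $w_\pm(\theta,\eta)$ by

$$f(z\pm t_\pm e)=c+\eta,\qquad w_\pm=\frac{t_\pm^2}{2\eta}.$$

Let $A(\theta,\eta)$ be the area of the cap $\{x\in K_{c+\eta}:x^T\nu\ge h(\theta)\}$.

*Step 1: Small caps.* For almost every $\theta$, the distribution function of $S$ has derivative $R(\theta)$. Fix such a $\theta$, and write the boundary near $z$ as $z+te-k(t)\nu$. At the point with normal angle $\theta+\varepsilon$, we have $k'(t)=\tan\varepsilon$ and $t=R\varepsilon+o(\varepsilon)$. Thus $t/k'(t)\to R$, and so $t^2/(2k(t))\to R$.

The mean value theorem in the direction $\nu$ gives

$$f(z+te+r\nu)-c=(G+o(1))\,(r+k(t)),\qquad(t,r)\to0.$$

The cap shrinks to $z$ as $\eta\downarrow0$. After dividing $t$ by $\sqrt\eta$ and $r$ by $\eta$, it converges to the parabolic segment $0\le r\le1/G-t^2/(2R)$, which is a line segment if $R=0$. Hence, for almost every $\theta$,

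$$w_\pm\to\frac RG,\qquad\frac{A}{\eta^{3/2}}\to\frac{4\sqrt2}{3}\Big(\frac{R}{G^3}\Big)^{1/2}. \tag{2.8}$$

*Step 2: The measure $S$ has no singular part.* Let $V(c)$ be the area of $K_c$. For either sign, the tangent sweep formula (Mamikon's theorem [14]) gives

$$\int_0^{2\pi}w_\pm\,d\theta=\frac{V(c+\eta)-V(c)}{\eta}. \tag{2.9}$$

For a smooth positively curved inner body, this holds because $(\theta,t)\mapsto z\pm te$ parametrizes the exterior with Jacobian of absolute value $t$. Our case follows by approximating the inner body, since strict convexity makes the points $z(\theta)$ converge.

By the coarea formula, the right side of (2.9) tends to $V'(c)=\int G^{-1}dS$. By Lemma 2.4(a), $w_\pm(\theta,\eta)\le(2/\sigma)w_\pm(\theta,1)$ for $\eta\le1$, and this is bounded in $\theta$. By dominated convergence, the left side tends to $\int R/G\,d\theta$. Therefore $S=R\,d\theta$.

*Step 3: The ratio $R/G^3$ is constant.* Lemma 2.4(b) and (2.8) give $w_\pm\ge R/G$ almost everywhere. By convexity of $f$ and the Brunn–Minkowski inequality [15], $\sqrt V$ is concave. Thus

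$$V(c+\eta)\le V(c)+\eta V'(c)+\eta^2\frac{V'(c)^2}{4V(c)}.$$

Together with (2.9), this yields

$$\int_0^{2\pi}\Big|w_\pm-\frac RG\Big|\,d\theta=\frac{V(c+\eta)-V(c)}\eta-V'(c)=O(\eta). \tag{2.10}$$

At the point $x=z+te$, the derivative of $x^T\nu(\theta)-h(\theta)$ with respect to $\theta$ is $t$. As in Dupin's classical computation for floating bodies, it follows that

$$\partial_\theta A=\int_{-t_-}^{t_+}t\,dt=\eta\,(w_+-w_-).$$

This derivative is continuous in $\theta$. By (2.10), the oscillation of $A(\cdot,\eta)$ is $O(\eta^2)$. Dividing by $\eta^{3/2}$ and using (2.8), we find that $R/G^3$ equals a constant $B(c)$ almost everywhere. By Step 2,

$$h_{\theta\theta}+h=B(c)\,G^3 \tag{2.11}$$

in the sense of distributions. Since $G$ is continuous, (2.11) holds classically.

*Step 4: The level curves form an ancient flow.* Now let $c$ vary. Strict convexity makes $z$ and $G$ jointly continuous in $(\theta,c)$. So $B(c)=\int h\,d\theta\big/\int G^3d\theta$ is continuous and positive. For $c'>c$, convexity gives

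$$G(\theta,c)\le\frac{c'-c}{h(\theta,c')-h(\theta,c)}\le G(\theta,c'),$$

and hence $h_c=1/G$. Fix $c_0>f_*$ and introduce the time $\tau=-\int_{c_0}^cB^{1/3}$. By (2.11), $h$ solves (2.6), with $h_\theta$, $h_{\theta\theta}$ and $h_\tau$ continuous and $h_{\theta\theta}+h>0$.

Difference quotients of $h$ satisfy linear equations with continuous coefficients that are locally uniformly parabolic. Interior $L^p$ and Schauder estimates [16] therefore show that $h$ is smooth.

The affine isoperimetric inequality [15] gives

$$\Big|\frac{dV}{d\tau}\Big|=\int_0^{2\pi}R^{2/3}d\theta\le(8\pi^2V)^{1/3}.$$

Since $V\to\infty$ as $c\to\infty$, we must have $\tau\to-\infty$. By the theorem of Chen and Ivaki, the sets $K_c$ with $c>f_*$ are concentric homothetic ellipses.

Their intersection, the set of minimizers, is either the center or a nondegenerate ellipse. In the second case, take a tangent line $z+te$ to that ellipse. The point $z+te$ is at distance $O(t^2)$ from a set on which $g=0$. So $0<f(z+te)-f_*=o(t^2)$, contradicting Lemma 2.4(a). This proves (2.7) for $n=2$.

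*Step 5: Higher dimensions.* Let $x_*$ be a minimizer, and let $N$ be the gauge of $K_{c_0}-x_*$. The restriction of $f$ to any plane through $x_*$ satisfies the hypotheses. On each such plane, $N$ is therefore a Euclidean norm, and $f$ is a strictly increasing function of $N(x-x_*)$. Any two vectors lie in a common plane. Thus $N$ satisfies the parallelogram law, and (2.7) follows. ■

We can now identify the convex functions that are admissible for every pair for which quadratics are.

**Corollary 2.1.** Under Assumption 1, $f$ is admissible for all pairs with $\sigma<\rho\le(1+\sigma)/2$ if and only if it has the form (2.7) with $\psi'$ concave.

*Proof.* Suppose that $f$ is admissible for all these pairs. Then (2.7) holds. Apply the proof of Lemma 2.4(a) on a ray from $x_*$, where $\varphi=\psi$. The normalized averages $\bar T$ are convex and tend to $T(p-)$ as $\sigma\uparrow1$. So $T$ is convex, and $\psi'$ is concave.

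Conversely, let $\psi'$ be concave. It is nondecreasing with $\psi'(0)=0$, so it is an infimum of functions $a_0+a_1r$ with $a_0,a_1\ge0$. On a suitably parametrized line, $f$ equals $\psi(r)$ with $r=\sqrt{t^2+b^2}$. For $t>0$, its derivative is an infimum of the concave functions $a_0t/r+a_1t$. Hence $q$ in Lemma 2.1 is concave, and $\int_0^1q\ge1/2\ge\vartheta$. ■

For example, $\sqrt{1+\|x\|^2}$ qualifies, so Theorem 2.2 cannot be strengthened to say that $f$ is quadratic. The restriction $n\ge2$ is also needed. On the real line, $|x|^p$ is admissible whenever $1<p\le1/\rho$, because the exact step is a Wolfe step.

## 3. Sharp thresholds for standard problem classes

This section allows any $n\ge1$ and does not use Assumption 1. Let $\xi_m$ be the smallest node of the $m$-point Gauss–Legendre rule on $[0,1]$. The quadrature arguments below are the classical ones for extremal problems on nonnegative polynomials [17, 18].

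**Theorem 3.1.** Let $0<\sigma<\rho<1$, $\kappa\ge1$ and $m\ge1$.

(a) All strongly convex functions with Lipschitz gradient and condition number at most $\kappa$ are admissible if and only if $\kappa\le\lambda^{-2}$.

(b) All polynomials of degree at most $2m$ that are bounded below are admissible if and only if $m(m+1)\le1/\vartheta$.

(c) All convex polynomials of degree at most $2m$ that are bounded below are admissible if and only if $\xi_m\ge\vartheta$.

When one of these inequalities fails, its class contains a function with bounded level sets that has no Wolfe step along $-g$ at some point.

*Proof.* For sufficiency, we apply (2.1) after bounding

$$J=\int_0^1q\,dt=\int_0^1t\,(-q')\,dt.$$

In (a), $-q'$ is a probability density on $[0,1]$ with $a\le-q'\le\kappa a$ for some $a>0$. Its mean is $J$, so

$$0=\int_0^1(t-J)(-q')\,dt\ge\frac a2\big((1-J)^2-\kappa J^2\big).$$

Thus $J\ge1/(1+\sqrt\kappa)$, which is at least $\vartheta$ exactly when $\kappa\le\lambda^{-2}$.

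In (b), $q$ is nonnegative on $[0,1]$ and has degree at most $2m-1$. The $(m+1)$-point Lobatto rule is exact in this degree. Its weights are positive, and its endpoint weights equal $1/(m(m+1))$. Hence $J\ge1/(m(m+1))$.

In (c), $-q'$ is a polynomial probability density of degree at most $2m-2$. The $m$-point Gauss rule has positive weights and is exact for $-q'$ and $-tq'$. Hence $J\ge\xi_m$.

For necessity, choose $q$ on $\mathbb R$ as follows, normalized by $q(0)=1$ and $q(1)=0$.

- In (a), let $-q'$ equal $\kappa a$ to the left of $1/(1+\sqrt\kappa)$ and $a$ to the right.
- In (b), let $q$ be a multiple of $(1-t)(P(t)^2+\varepsilon)$, where $P$ is the monic polynomial whose roots are the $m-1$ interior Lobatto nodes.
- In (c), let $-q'$ be a multiple of $P(t)^2$, where the roots of $P$ are the $m-1$ Gauss nodes other than $\xi_m$.

The bounds on $J$ are attained in (a) and (c), and approached as $\varepsilon\downarrow0$ in (b). So we may assume $J<\vartheta$. In each case, $q>0$ on $[0,1)$ and $q\le0$ on $[1,\infty)$. Put

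$$f(x)=-\int_0^{x_1}\big(\sigma+(1-\sigma)q(t)\big)\,dt+\frac{\gamma}{2}\sum_{i\ge2}x_i^2,$$

with $\gamma=(1-\sigma)a$ in (a) and $\gamma=1$ otherwise. This function belongs to the required class and has bounded level sets.

At the origin, $-g$ is the first unit vector. Condition (1.3) forces $\alpha\ge1$. For such $\alpha$ we have $\int_0^\alpha q\le J<\vartheta\alpha$, which violates (1.2). ■

For the parameters (1.4), we have $\lambda=1/10$ and $\vartheta=1/11$. Since $\xi_3=0.1127\ldots$ and $\xi_4=0.0694\ldots$, we obtain Table 1.

**Table 1.** Existence of HTTWYL steps for $\rho=0.1$ and $\sigma=0.01$.

| Class (bounded below) | Every step exists | The first step can fail |
|---|---|---|
| Strongly convex, Lipschitz gradient | $\kappa\le100$ | $\kappa>100$ |
| Polynomial | degree $\le4$ | degree $6$ |
| Convex polynomial | degree $\le6$ | degree $8$ |

In particular, steps always exist on the Rosenbrock, Woods and Powell singular problems tested in [3]. These are quartics, so their conditioning is irrelevant.

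Theorem 2.1 also excludes whole families of objectives through a single level set. Near a coordinate axis, a planar section of the boundary of the $\ell_8$ unit ball is the graph of $t^8/8+O(t^{16})$. Comparing the points $t$ and $-t/2$ gives $\operatorname{sym}\le279/2817<1/10$. So no function satisfying Assumption 1 with this ball as a nonminimal level set is admissible for (1.4).

## 4. Application in image restoration and machine learning

The ridge regression objective in [3] is a positive definite quadratic, so it is admissible for (1.4). The restoration objective in [3, (4.1)] need not be.

In that model, a noisy pixel with value $u$ and four clean neighbors $y_1,\dots,y_4$ contributes $2\sum_j\sqrt{(u-y_j)^2+\chi}$. Measure gray levels from a base value in units of $\sqrt\chi$, which does not affect the existence of Wolfe steps. Take 60 isolated noisy pixels with neighbors $(0,0,24,24)$ and one with neighbors $(0,0,0,24)$. This contrast fits in an 8-bit image whenever $\chi\le100$.

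With $P(t)=\sqrt{1+t^2}$, the objective is a positive multiple of

$$F(u)=4\sum_{i=1}^{60}\big(P(u_i)+P(u_i-24)\big)+6P(u_{61})+2P(u_{61}-24).$$

Start from $u=(24,\dots,24)$. The direction $d=-(4,\dots,4,6)$ is a positive multiple of $-\nabla F$, and the initial slope is $-996P'(24)\in(-996,-995)$. The step $\alpha=3.5$ leads to $(10,\dots,10,3)$, where the slope is

$$960\big(P'(14)-P'(10)\big)-36P'(3)+12P'(21)<-19.$$

This violates (1.3). The decrease of $F$ is

$$240\big(P(24)+1-P(10)-P(14)\big)+6\big(P(24)-P(3)\big)+2\big(1-P(21)\big)<310,$$

while (1.2) requires more than $348$. Since $F$ is convex, Lemma 2.1 shows that HTTWYL with (1.4) has no first step on this problem. We make no claim about the particular images or code used in [3].

## 5. Conclusions

For convex $C^1$ objectives with bounded level sets in dimension at least two, requiring Wolfe steps with $\sigma<\rho$ along all descent directions restricts the shape of the level sets. They must be hyperbolic as soon as $\rho>\sigma$, and concentric ellipsoids at $\rho=(1+\sigma)/2$. Beyond that value no objective remains. For three standard problem classes, we found exactly when all steps are guaranteed to exist.

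These necessary conditions concern all descent directions, so a particular run may avoid the bad ones. Two questions are left open: whether the bound in Theorem 2.1(a) characterizes the possible level sets for a fixed pair with $\rho<(1+\sigma)/2$, and whether Theorem 2.2 holds without convexity.
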